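\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\astar}{A^{\star}}
\newcommand{\cost}{\operatorname{cost}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{definition}{\begin{quote}}{\end{quote}}

\begin{document}

\title{A Depth Hierarchy Theorem\\ for Heuristic Estimates Computed by Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

An admissible heuristic for $\astar$ can be computed by searching a simpler
model of the problem, and that search can be guided by a still simpler model.
Hansson, Mayer and Valtorta showed that such a hierarchy collapses when its
models are obtained by deleting constraints. They left open what happens when
relaxed models are also factored into independent subproblems.

We show that with factoring the hierarchy does not collapse at any level. For
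every $d$ and every $\varepsilon>0$ we construct directed, weighted problems
with $N$ states that nested $\astar$ with caching solves in
$(\log N)^{O(1/\varepsilon)}$ node expansions, using $d+1$ levels of constraint
deletion and factoring. With $d$ levels, every hierarchical search needs
$N^{1-\varepsilon}$ expansions in the worst case. This lower bound allows
arbitrary homomorphic abstractions, nonnegative cost partitioning and caching.
It assumes that all estimates are obtained by search, and that the abstraction
maps come from a library of at most $2^{(\log N)^{1/7}}$ maps, fixed before the
instance is given. We also prove that every factoring hierarchy can be flattened
to $d$ levels, at the price of a factor $B^{1/d}$ in the number of possibly
expanded nodes and models, where $B$ is the number of assignments to the state
variables. The exponent $1/d$ is optimal.

\section{Introduction}

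We determine how much of the collapse theorem of Hansson, Mayer and
Valtorta~\cite{hmv} survives when relaxed models may be factored. This section
compares the old and new results informally; the definitions follow in
Section~\ref{background}.

Valtorta~\cite{valtorta} proved that a heuristic computed by blind search of a
relaxed model cannot repay the cost of its computation. The theorem
of~\cite{hmv} extends this to chains of relaxed models. Let $P'$ relax $P$, let
$P''$ relax $P'$, and let an arrow point from a model to the search that it
guides. Then
\begin{equation}\label{old}
\astar(P\leftarrow P'')\quad\text{largely dominates}\quad
\astar(P\leftarrow P'\leftarrow P''),
\end{equation}
so the intermediate levels can be dropped. The theorem does not apply once a
relaxed model is split into independent subproblems, as in the ABSOLVER
system~\cite{mostow,prieditis}. Its authors singled out factoring as the most
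promising way around their result, and asked when searching the factors is cost
effective.

It is well known that one level of factoring can pay: this is how additive
pattern databases work~\cite{felner}. But a factor is itself a search problem,
which can be relaxed and factored again. The question raised by~(\ref{old}) is
whether this recursion ever accomplishes something that a shallow hierarchy of
well-chosen models cannot.

Our main result (Theorems~\ref{upper} and~\ref{lower}) is that every additional
level can. For each $d$ and $\varepsilon>0$ there are problems with $N$ states,
and descriptions of size polylogarithmic in $N$, whose worst-case costs in node
expansions are
\begin{equation}\label{new1}
(\log N)^{O(1/\varepsilon)}\ \text{ with $d+1$ levels},\qquad\qquad
\text{more than }N^{1-\varepsilon}\ \text{ with $d$ levels}.
\end{equation}
The last level thus makes the difference between a polynomial algorithm and
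something close to brute force. The depth $d$ may be as large as
$(\log N)^{1/6}$.

The deep hierarchy in~(\ref{new1}) uses only constraint deletion, factoring and
$\astar$ with caching. Its shallow competitor may merge states in any way,
partition costs in any nonnegative way, search each model forward or backward,
and break ties as it likes. All of its estimates must come from search, and its
abstraction maps must belong to a library of at most $2^{(\log N)^{1/7}}$ maps
that is fixed before the instance. Some such restriction is unavoidable, since a
map designed for one goal can send each state to its distance from that goal. If
the maps are projections onto sets of variables, no library is needed, and we
obtain the bound $2^{(\log N)^{1/6}}$.

A weaker form of collapse does survive (Theorem~\ref{flatten}). Let $H$ be a
factoring hierarchy with $M$ models, and let $B$ be the number of assignments to
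the state variables. Then $H$ can be pruned to a hierarchy $H'$ with at most $d$
levels, such that on every instance
\begin{equation}\label{new2}
\cost(H')\le B^{1/d}\,(\cost(H)+M),
\end{equation}
where cost is the number of possibly expanded nodes. The problems
of~(\ref{new1}) show that the exponent $1/d$ cannot be lowered.

The closest work since~\cite{hmv} is that of Holte, Perez, Zimmer and
MacDonald~\cite{holte96}. They extended Valtorta's theorem to homomorphisms, and
showed by experiment that Hierarchical $\astar$ with caching can beat blind
search. Later algorithms search a given hierarchy more
efficiently~\cite{holte05,larsen}. Our models are essentially the additive
abstractions of Yang et al.~\cite{yang}, with cost partitioning as
in~\cite{katz}. Known limitations of heuristics concern the size of pattern
databases~\cite{korf}, nearly perfect estimates~\cite{helmert}, and estimates
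computed from short labels~\cite{eden}. The exponential savings known for
refinement hierarchies~\cite{knoblock} do not preserve optimality. We know of no
earlier result that separates $d$ from $d+1$ levels of search for admissible
heuristics.

Section~\ref{background} defines hierarchies and the searches that use them.
Section~\ref{example} presents the problems behind~(\ref{new1}) and explains
informally why they need depth. Section~\ref{results} contains the theorems and
their proofs, and Section~\ref{interpretation} discusses their scope.

\section{Background}\label{background}

\subsection{State-Space Search}

A {\em problem} $P$ is a finite directed graph with nonnegative arc costs,
together with a set of {\em instances} $(I,G)$, each consisting of an initial
state and a goal state. In any such graph $v$, we write $D_v(x,y)$ for the cost
of a cheapest path from $x$ to $y$, which may be infinite.

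We use the standard properties of $\astar$~\cite{hart,pearl}. Nodes with an
infinite estimate are discarded. With an admissible heuristic, $\astar$ returns
an optimal solution and expands no node whose value $g+h$ exceeds the optimal
cost. With a monotone heuristic, it expands no node twice. Logarithms are to
base~$2$.

\subsection{Factoring Hierarchies}

Suppose that the states of $P$ are assignments to a set of variables. We use the
same letter for a state and for its restriction to a subset of the variables.

\begin{definition}
A {\em factoring hierarchy} is a tree of graphs, called {\em models}, with root
$P$. The states of each other model are the assignments to some set of
variables. The children of a model $v$ have disjoint sets of variables, all
contained in that of $v$. Each arc of $v$ changes the variables of at most one
child, and it does so along an arc of that child whose cost is no greater.
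\end{definition}

Such children result from deleting constraints of $v$ until it falls apart into
independent subproblems. A chain of relaxed models is the case in which each
model has at most one child, with the same variables.

{\em Nested $\astar$} searches $v$ with the monotone heuristic
$h_v(z)=\sum_u D_u(z,G)$, where $u$ ranges over the children of $v$. It computes
each term by a recursive {\em call} $(u,z)$, that is, a search of $u$ starting
from $z$. At a leaf the heuristic is zero. The following measure bounds the
number of distinct nodes expanded under any tie-breaking rule.

\begin{definition}
A call $(v,a)$ {\em possibly expands} $z$ if $D_v(a,z)+h_v(z)$ is finite and at
most $D_v(a,G)$. It {\em generates} $a$ and all successors of possibly expanded
nodes. The call $(P,I)$ {\em occurs}; and if a call on $v$ occurs and generates
$z$, then $(u,z)$ occurs for every child $u$ of $v$. Let $X_v$ be the set of
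nodes possibly expanded by the calls on $v$ that occur. The {\em cost} of the
hierarchy on the instance is $\sum_v|X_v|$.
\end{definition}

By monotonicity, a call generates every node that it possibly expands.

\subsection{General Hierarchies}

Our lower bound applies to a much larger class. A {\em homomorphism} is a map on
states that sends each arc to an arc or collapses it to a single state. The
image of a collapsed arc has cost zero.

\begin{definition}
A {\em hierarchy} is a finite, rooted, acyclic graph of models. Each model $v$
is a finite graph with nonnegative arc costs and a homomorphism $\varphi_v$ from
$P$ to $v$, its {\em abstraction map}. The root is $P$ with the identity map.
For each child $u$ of $v$ there is a homomorphism $\psi_u$ from $v$ to $u$ with
$\varphi_u=\psi_u\circ\varphi_v$. Weights $\alpha_u\ge0$ on the children of $v$
are {\em additive} if, for every arc of $v$, the weighted sum of the costs of
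its images is at most its own cost.
\end{definition}

In a factoring hierarchy the weights $\alpha_u=1$ are additive. Since many
models may share one map, any nonnegative cost partitioning can be expressed in
this way.

We describe a search by what it is in a position to prove. Let $E_v$ be the set
of all nodes expanded in $v$ during the entire run. Each model is searched
{\em forward}, {\em backward} or {\em two-way}. From the leaves up, define
\[
h_v(x,y)=\sup_{\alpha\text{ additive}}\ \sum_u\alpha_u\,L_u(\psi_u x,\psi_u y),
\]
with $0\cdot\infty=0$ and with $h_v=0$ at a leaf. Let $L_v(x,y)$ be the smaller
of $D_v(x,y)$ and
\[
\begin{array}{ll}
\min_{z\notin E_v}\ \bigl[D_v(x,z)+h_v(z,y)\bigr]&\text{if $v$ is searched forward,}\\[3pt]
\min_{z\notin E_v}\ \bigl[h_v(x,z)+D_v(z,y)\bigr]&\text{if $v$ is searched backward,}\\[3pt]
\min_{z,z'\notin E_v}\ \bigl[D_v(x,z)+h_v(z,z')+D_v(z',y)\bigr]&\text{if $v$ is searched two-way.}
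\end{array}
\]
An empty minimum is infinite. The supremum grants the search the best additive
combination at every state, free of charge.

\begin{definition}
A {\em hierarchical search} of $(I,G)$ consists of a hierarchy, directions and
sets $E_v$ such that $L_P(I,G)=D_P(I,G)$. Its number of {\em levels} is the
largest number of models on a path from the root, where a two-way model counts
twice.
\end{definition}

\begin{lemma}\label{triangle}
We have $h_v\le L_v\le D_v$. Moreover, for $F=h_v$ and for $F=L_v$,
\begin{equation}\label{tri}
F(x,y)\le D_v(x,x')+F(x',y')+D_v(y',y).
\end{equation}
\end{lemma}

\begin{proof}
Use induction from the leaves. Additive weights satisfy
$\sum_u\alpha_uD_u(\psi_ux,\psi_uy)\le D_v(x,y)$. Hence $L_u\le D_u$ gives
$h_v\le D_v$, and~(\ref{tri}) for the functions $L_u$ gives~(\ref{tri}) for
$h_v$. These two facts show that $h_v(x,y)$ is at most each term in the minimum
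that defines $L_v(x,y)$. Finally,~(\ref{tri}) holds for each of those terms
separately, and so for their minimum.
\end{proof}

\begin{lemma}\label{sound}
Suppose that $\astar$ searches a forward or two-way model $v$ from $x$ to $y$,
expands only nodes of $E_v$, and uses at each node $z$ an estimate no greater
than $L_v(z,y)$. Then $L_v(x,y)=D_v(x,y)$. The same holds with directions
reversed.
\end{lemma}

\begin{proof}
Regard discarded nodes as open. Let $z\notin E_v$ be reachable from $x$. When
$\astar$ halts, some node $z_0$ on a cheapest path from $x$ to $z$ is open with
$g(z_0)=D_v(x,z_0)$. Therefore
\[
D_v(x,y)\le D_v(x,z_0)+L_v(z_0,y)\le D_v(x,z)+L_v(z,y).
\]
In the forward case $L_v(z,y)\le h_v(z,y)$. In the two-way case
$L_v(z,y)\le h_v(z,z')+D_v(z',y)$ for all $z'\notin E_v$. Either way, every term
in the definition of $L_v(x,y)$ is at least $D_v(x,y)$.
\end{proof}

By induction over time, nested $\astar$ never uses or returns a value above the
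corresponding $L_v$, so its run is a hierarchical search. Caching does not
change this. For example, the cached estimate $D_v(x,y)-g(z)$ of Hierarchical
$\astar$~\cite{holte96} is at most $L_v(z,y)$ by~(\ref{tri}). A pattern
database~\cite{culberson} is a leaf that is searched backward to exhaustion.

\section{A Motivating Example}\label{example}

Our problems concern a robot that must cross a maze of locked doors. Fix an
integer $r\ge3$. Throughout, $k$ is sufficiently large in terms of $r$, and
$1\le d\le k$. Put
\[
q=k^r,\qquad m=dk^4,\qquad K=k^{3r+10}.
\]

The maze has {\em rows} $0,\dots,d$, each with $k$ rooms. For $1\le j\le d$,
{\em layer} $j$ contains $k$ one-way doors from each room of row $j-1$ to each
room of row $j$, making $k^3$ doors in all. One variable gives the position of
the robot, which is a room or a door. Entering a door costs $1$, and so does
leaving it at its other end.

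Each layer also has $m$ variables called {\em locks}, which are shared by its
doors. The value of a lock is a {\em stage} in $\{0,1,2,3\}$ together with a
{\em label}. A label is either {\em blank} or a pair $(e,b)$, where $e$ is a
door of the layer and $b\in\{*,1,\dots,q\}$. A lock has the following operators.
\begin{quote}
\begin{tabular}{r p{0.68\textwidth}}
$Arm(e)$ : & Stage $0$ to $1$, at cost $1$. A label of the form $(e,b)$ is kept.
Any other label becomes $(e,*)$.\\[3pt]
$Set$ : & Stage $1$ to $2$. A label $(e,*)$ becomes $(e,b)$, for any
$b\in\{1,\dots,q\}$, at cost $b$. Any other label is kept, at cost $1$.\\[3pt]
$Close$ : & Stage $2$ to $3$. Any label may be written. The cost is $1$ if the
label changes and $K$ if it does not.
\end{tabular}
\end{quote}
Call a layer {\em sparse} if at most $k^3$ of its labels are not blank. Three
constraints tie the variables together:
\begin{enumerate}
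\item $Arm(e)$ requires the robot to be in door $e$.
\item The locks of a layer move in rotation. Lock $i>1$ may enter stage $t$ only
if lock $i-1$ is at stage $t$. Lock $1$ may enter stage $t$ only if lock $m$ is
at stage $t-1$.
\item The robot may leave a door only if its layer is sparse and lock $m$ of
that layer is at stage~$3$.
\end{enumerate}
In an initial state, the robot is in row $0$ and all locks are at stage $0$. In
a goal state, it is in row $d$ and all locks are at stage $3$. In both, all
layers are sparse. The problem $P$ consists of all states that are reachable
from some initial state, and every pair of an initial and a goal state is an
instance. Its description has size $k^{O(r)}$.

Let $N$ be the number of states of $P$, and $B$ the number of assignments. The
robot has at most $2k^4$ positions, and a lock has at most $2k^{r+3}$ labels. A
layer has at most $(2k^{r+8})^{k^3}$ sparse labelings. In a state of $P$, every
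layer except the one containing the robot is sparse, and its stages are
determined by the robot's position. Hence
$N\le2k^4(8k^{r+3})^m(2k^{r+8})^{m/k}$. Also, from a blank layer the robot can
reach $q^m$ settings of the locks. For large $k$ we get
\begin{equation}\label{size}
k^{rm}\le N\le k^{(r+4)m},\qquad k^{rdm}\le B\le k^{(r+4)dm},\qquad
k\le\log N\le k^6 .
\end{equation}

Given an instance and a room $p$, the {\em room state} $s_p$ has the robot in
$p$, the locks behind it at their goal values, and the locks ahead of it at
their initial values. A solution visits rooms only in room states.

To see why depth matters, suppose that some lock has the label $(e,b)$, with
$b\ne*$, in both $I$ and $G$. Then passing through $e$ costs at least $K$, and
we think of $e$ as jammed. Suppose further that every route meets a jammed door.
A search of the first layer can reject the jammed doors there by consulting
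single locks. Behind each of the other doors it faces a huge number of ways to
set the locks. All of them look promising, unless a child can show that the next
room also leads only to jammed doors. The child must ignore the first layer's
locks in order to do this cheaply. It then meets the same difficulty in the
second layer, and so on.

One might hope to save a level by a cleverer abstraction, which merges the
useless settings and retains just enough to recognize the jammed doors. We will
prove that no map fixed in advance can do both.

\section{The Limitations of Shallow Hierarchies}\label{results}

\subsection{How Far a Hierarchy Can Be Flattened}

We begin with the part of the collapse theorem that survives. The proof combines
the path argument of~\cite{hmv} with the observation of~\cite{holte96} that one
abstract expansion can stand for all the states that map to it.

\begin{theorem}\label{flatten}
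Let $H$ be a factoring hierarchy with $M$ models, for any problem whose
variables have $B$ assignments, and let $d\ge1$. Deleting suitable models from
$H$ yields a factoring hierarchy $H'$ with at most $d$ levels, such that
$\cost(H')\le B^{1/d}(\cost(H)+M)$ on every instance.
\end{theorem}

\begin{proof}
Let $|v|$ be the number of assignments to the variables of $v$. The {\em band}
of $v$ is the least integer $\beta\ge1$ with $|v|\le B^{\beta/d}$. Delete every
model that lies in the same band as its parent, and attach each survivor to its
nearest surviving ancestor. The result is a factoring hierarchy $H'$ in which
bands strictly decrease, so it has at most $d$ levels. The survivors in band $1$
contribute at most $B^{1/d}M$ to its cost.

Let $v$ be a survivor in a higher band. If a model in this band has a child in
the same band, then the ratio of their sizes is below $B^{1/d}$, so all its
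other children are in band $1$. The models merged into $v$ therefore form a
chain $v=u_0,u_1,\dots,u_t$. Let $\sigma_i(y)$ be the sum of the distances from
$y$ to $G$ in those children of $u_0,\dots,u_{i-1}$ that are off the chain. Put
\[
F_0(y)=D_v(y,G),\qquad F_{i+1}(y)=h_{u_i}(y)+\sigma_i(y)\quad(0\le i\le t).
\]
Then $F_i(y)=D_{u_i}(y,G)+\sigma_i(y)$ for $i\le t$, and $F_{t+1}$ is the
heuristic of $v$ in $H'$. Because the factors are disjoint, a path in $v$ from
$y$ to $y'$ of cost $c$ satisfies
\begin{equation}\label{side}
D_{u_i}(y,y')+\sigma_i(y)\le c+\sigma_i(y').
\end{equation}

Suppose that the call $(v,a)$ occurs in $H$, and that the same call in $H'$
possibly expands $z$. We claim that $z\in X_{u_i}$ for some $i$, where the sets
$X$ refer to $H$.

Suppose otherwise. Fix a cheapest path from $a$ to $z$, and let $g(y)$ be its
cost up to $y$. We find nodes $y_0=a,y_1,\dots,y_{t+1}$, in order along the
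path, such that the call $(u_i,y_i)$ occurs in $H$ for $i\le t$, and such that
for $i\ge1$
\begin{equation}\label{blocked}
g(y_i)+F_i(y_i)\ \text{ is infinite or exceeds }\ D_v(a,G).
\end{equation}
Given $y_i$, let $y_{i+1}$ be the first node, from $y_i$ on, that the call
$(u_i,y_i)$ does not possibly expand. There is one, since $z\notin X_{u_i}$. The
call generates $y_{i+1}$, so $(u_{i+1},y_{i+1})$ occurs if $i<t$. If
$F_{i+1}(y_{i+1})$ is finite, then
\[
D_{u_i}(y_i,y_{i+1})+h_{u_i}(y_{i+1})>D_{u_i}(y_i,G).
\]
Together with~(\ref{side}), this gives
$g(y_{i+1})+F_{i+1}(y_{i+1})>g(y_i)+F_i(y_i)\ge D_v(a,G)$. This
proves~(\ref{blocked}). Since $F_{t+1}$ is monotone,~(\ref{blocked}) for $i=t+1$
shows that $z$ is not possibly expanded in $H'$. The claim follows.

By the claim, each node generated by $(v,a)$ in $H'$ restricts to a node
generated in $H$ by a call on some $u_i$. Every call generates its own starting
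node, so the same node is generated in $u_{i+1},\dots,u_t$ as well. Thus the
calls that $v$ makes in $H'$ on the children of $u_t$ also occur in $H$. By
induction from the root, the claim applies to every call in $H'$ on a model
above band $1$.

A state of $u_i$ is the restriction of at most $|v|/|u_i|\le B^{1/d}$ states of
$v$. So $v$ contributes at most $B^{1/d}\sum_i|X_{u_i}|$ to the cost of $H'$.
The chains of different survivors are disjoint, and summing completes the proof.
\end{proof}

\subsection{The Maze with $d+1$ Levels}

From now on $P$ is the problem of Section~\ref{example}. Let $P_0=P$. For
$1\le j\le d$, let $P_j$ be the problem on the robot and the locks of layers
$j+1,\dots,d$, with constraint~3 deleted for the first $j$ layers. Deleting
constraints 1--3 for layer $j$ makes $P_{j-1}$ factor into $P_j$ and $m$
single-lock problems. These are the children of $P_{j-1}$ in a factoring
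hierarchy $H$, which has $d+1$ levels and $dm+d+1$ models.

\begin{theorem}\label{upper}
On every instance, $\cost(H)\le k^{O(rd)}$, and nested $\astar$ performs at most
$k^{O(rd)}$ expansions, under any tie-breaking rule and without caching. If the
results of calls are cached and a model may call any of its descendants, then
$k^{O(r)}$ expansions suffice, still with $d+1$ levels.
\end{theorem}

\begin{proof}
The leaves have $k^{O(r)}$ states. Consider a call $(P_j,a)$ with $j<d$. The
state $a$ is reachable from $I$ in $P_j$, and the reachable states are of three
kinds.
\begin{enumerate}
\item[(a)] The robot has not entered layer $j+1$. All locks have their initial
values, so there are at most $2k^4$ such states.
\item[(b)] The robot is in a door of layer $j+1$, and some lock of that layer is
at stage $0$. The moves since entering the door were forced, so there are at
most $k^3m$ such states.
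\item[(c)] All locks of layer $j+1$ have been armed. Here the heuristic is
exact. Indeed, the optimal solutions of the single locks can be interleaved in
rotation and followed by the optimal solution of $P_{j+1}$.
\end{enumerate}
A possibly expanded node of kind (c) therefore lies on a cheapest path from $a$
to $G$. An armed lock has a unique cheapest way to reach its goal value: from
$(e,*)$ it chooses $b=1$, unless its goal label is $(e,1)$, in which case it
chooses $b=2$. So the part of a cheapest path between consecutive room states is
determined by the door. The same is true of the part from $a$ to the first room
state. Each part has at most $3m+3$ states, so at most $(dk^3+1)(3m+3)$ states
lie on cheapest paths.

Each call thus possibly expands $k^{O(r)}$ nodes. Each node has $k^{O(r)}$
successors, and each generated node causes at most $m+1$ calls. As there are
$d+1$ levels, the first assertion follows.

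For the second assertion, change the heuristic of $P_j$ as follows. If the last
layer entered by the robot is $l>j$, relax layers $j+1,\dots,l$ at once, and add
the distances in their single-lock problems and in $P_l$. At states of kind (a),
use $l=j+1$. Now $P_l$ is only called with its locks at their initial values, so
it has at most $2k^4$ different calls.

The new heuristic is admissible. It is exact except at states of kind (a) and at
states in which some layer is being armed. An expanded node with an exact
estimate lies on a cheapest solution and has its optimal $g$-value. All paths to
a state of kind (a) have equal cost. The remaining expanded nodes follow from
the starting node or an expanded room state by a choice of door and at most $m$
forced moves. So each call on a model $P_j$ performs $k^{O(1)}$ expansions.
There are $k^{O(r)}$ different calls on all models together, and each is
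executed once.
\end{proof}

\subsection{The Maze with $d$ Levels}

A {\em projection} is an abstraction map that restricts each state to some set
of variables.

\begin{theorem}\label{lower}
Let $\Phi$ be any set of at most $2^{k/(64r)}$ maps defined on the states of
$P$. There is an instance on which every hierarchical search with at most $d$
levels has the following properties.
\begin{enumerate}
\item[(i)] If every abstraction map below the root belongs to $\Phi$, then
$|E_v|>k^{(r-2)m}$ for some model $v$.
\item[(ii)] If every abstraction map below the root belongs to $\Phi$ or is a
projection, then $|E_v|>2^k$ for some model $v$.
\end{enumerate}
The number of models, their arcs and costs, their arrangement and their search
directions may all depend on the instance.
\end{theorem}

We choose the instance at random and show that each fixed map is, with high
probability, unsuitable near every room. We then show that a hierarchy of
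unsuitable maps uses up one level for each layer.

\paragraph{The instance.}
Color the rooms of row $0$ {\em near} and those of row $d$ {\em far}. Color
every other room near or far by an independent fair coin. A door is {\em jammed}
if it leads from a near room to a far room. In each layer, independently, choose
a uniformly random injection $e\mapsto i_e$ from doors to locks, and independent
uniform values $b_e\in\{1,\dots,q\}$.

Lock $i_e$ has initial label $(e,b_e)$. Its goal label is $(e,b_e)$ if $e$ is
jammed, and $(e,b_e+1)$ otherwise, where $q+1$ is read as $1$. All other labels
are blank in $I$ and in $G$. The robot starts in the first room of row $0$ and
must end in the first room of row $d$. Every route passes through a jammed door,
so
\begin{equation}\label{true}
D_P(I,G)\ge K.
\end{equation}
Call the instance {\em mixed} if each of the rows $1,\dots,d-1$ has rooms of
both colors.

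Let $e$ be a door of layer $j$ from $p$ to $p'$, and let $w\in\{1,\dots,q\}^m$.
Define the state $s(e,w)$ as follows. The robot is in $e$, and lock $i$ of layer
$j$ is at stage $2$ with label $(e,w_i)$. Earlier layers have their goal values,
and later layers have their initial values. This is a state of $P$, because it
is reachable from an initial state in which layer $j$ is blank.

If $w_{i_e}=b_e$, there is an {\em entry path} from $s_p$ to $s(e,w)$, of cost
at most $1+m+qm$. For every $w$ there is an {\em exit path} from $s(e,w)$ to
$s_{p'}$, which closes each lock with its goal label. It costs $m+1$ in each of
two cases: when $e$ is not jammed and $w_{i_e}=b_e$, and when $e$ is jammed and
$w_{i_e}\ne b_e$.

\paragraph{Wide and leaky doors.}
Put $\eta=q^{-2}$, and let $T$ be a bound on expansions. Given a map $\varphi$,
let $\mu_e$ be the distribution of $\varphi(s(e,w))$ when $w$ is uniform subject
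to $w_{i_e}=b_e$. Let $\mu'_e$ be its distribution when $w$ is uniform subject
to $w_{i_e}\ne b_e$.

\begin{definition}
The door $e$ is {\em wide} if both $\mu_e$ and $\mu'_e$ give probability at
least $\eta$ to the complement of every set of at most $T$ abstract states. It
is {\em leaky} if $\sum_x\min(\mu_e(x),\mu'_e(x))\ge\eta$.
\end{definition}

A wide door is too large to search through. A leaky door confuses the settings
that can be reached with those that avoid the penalty. The next lemma is a
counting form of the familiar fact that a compressed string loses information
about many of its coordinates. That fact underlies the communication bound for
indexing, which is applied to heuristics in a different way in~\cite{eden}.

\begin{lemma}\label{dichotomy}
Let $T\le k^{(r-2)m}$, and let $f$ be any function on $\{1,\dots,q\}^m$. For a
pair $(i,b)$, let $\mu$ and $\mu'$ be the distributions of $f(w)$ given $w_i=b$
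and given $w_i\ne b$, where $w$ is uniform. For at least a fraction $1/(16r)$ of
the pairs, $\mu$ and $\mu'$ satisfy the condition for a wide or a leaky door.
\end{lemma}

\begin{proof}
Call the preimages of single values {\em cells}, and call a cell {\em small} if
it has fewer than $k^m$ points.

Suppose first that small cells contain at least half of the points. For each
$i$, at least a third of the values $b$ then satisfy
$\Pr[\text{the cell of $w$ is small}\mid w_i=b]\ge1/4$. Any $T$ small cells have
total probability at most $k^{-m}$. So for these pairs, the complement of any
$T$ values has $\mu$-probability at least $1/4-qk^{-m}$, and $\mu'$-probability
at least $1/2-k^{-m}-1/q$. Both exceed $\eta$.

Otherwise, draw $w$ uniformly, and draw $w'$ uniformly from the cell of $w$.
Then $w'$ is uniform too. The number of points that differ from $w$ in at most
$m/(2r)$ coordinates is at most
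\[
2^mq^{m/(2r)}=2^mk^{m/2}\le k^m/2 .
\]
Hence, with probability at least $1/4$, the points $w$ and $w'$ differ in more
than $m/(2r)$ coordinates. The average of $\Pr[w'_i\ne b\mid w_i=b]$ over all
pairs $(i,b)$ is therefore at least $1/(8r)$. So this probability is at least
$1/(16r)$ for at least a fraction $1/(16r)$ of the pairs. For such a pair put
\[
\theta(x)=\Pr[f(w)=x,\ w_i=b,\ w'_i\ne b].
\]
Then $\theta(x)\le\mu(x)$. Since $f(w')=f(w)$, also $\theta(x)\le\mu'(x)$.
Finally, $\sum_x\theta(x)\ge1/(16rq)\ge\eta$.
\end{proof}

\begin{definition}
The instance {\em defeats} $\varphi$ if the following hold.
\begin{enumerate}
\item[(D1)] Among the $k$ doors joining any two rooms in consecutive rows, one
is wide or leaky.
\item[(D2)] Every room in rows $0,\dots,d-2$ has an outgoing door that is wide
and ends in a near room, or is leaky and ends in a far room.
\item[(D3)] Every room in rows $2,\dots,d$ has an incoming door that is wide and
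starts in a far room, or is leaky and starts in a near room.
\end{enumerate}
\end{definition}

\begin{lemma}\label{defeat}
For $T=k^{(r-2)m}$, the random instance defeats any fixed map with probability
at least $1-3k^3\exp(-k/(64r))$. For $T=2^k$, every mixed instance defeats every
projection.
\end{lemma}

\begin{proof}
There are at most $dk^2+2dk\le3k^3$ requirements. Consider one, concerning the
doors of layer $j$. Condition on the goal labels of the earlier layers and the
initial labels of the later layers. Since $b_e$ and $b_e+1$ are both uniform,
these labels are jointly independent of the colors and of the choices made in
layer $j$. After this conditioning, $w\mapsto\varphi(s(e,w))$ is a fixed
function for each door $e$ of layer $j$. Whether $e$ is wide or leaky then
depends only on $(i_e,b_e)$.

Take $k$ candidate doors: the $k$ parallel doors for (D1), and one door to or
from each room of the adjacent row for (D2) or (D3). Reveal their pairs
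$(i_e,b_e)$ one at a time. Each pair is uniform among those that avoid fewer
than $k$ previously used locks. By Lemma~\ref{dichotomy}, the door is wide or
leaky with conditional probability at least $1/(16r)-k/m\ge1/(32r)$. For (D2)
and (D3), its other end has a suitable color with probability at least $1/2$,
independently of all that has been revealed. So the requirement fails with
probability at most $(1-1/(64r))^k\le\exp(-k/(64r))$.

Now let $\varphi$ be a projection. If it retains at least $k$ locks of a layer,
then $\mu_e$ and $\mu'_e$ give each abstract state probability at most
$q^{1-k}$, for every door $e$ of that layer. All these doors are wide for
$T=2^k$. If it retains fewer, then among any $k$ parallel doors there is one
whose lock $i_e$ is not retained. For that door $\mu_e=\mu'_e$, so it is leaky.
In either case (D1)--(D3) hold in that layer, provided the instance is mixed.
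\end{proof}

\paragraph{One level for each layer.}
For a model $v$, let $c_v$ assign to each arc of $P$ the cost of its image in
$v$. Additive weights satisfy $\sum_u\alpha_uc_u\le c_v$. To handle all cost
partitionings at once, we charge every model for the same random paths.

For a cost function $c$ and a door $e$, let $W_e(c)$ be the expected $c$-cost of
a random entry path plus that of a random exit path. For the entry path, $w$ is
uniform subject to $w_{i_e}=b_e$. For the exit path, $w$ has the same
distribution if $e$ is not jammed, and is uniform subject to $w_{i_e}\ne b_e$ if
$e$ is jammed. Let $W_l(c)$ be the sum of $W_e(c)$ over the doors of layer $l$.
It is a linear function of $c$ with nonnegative coefficients. Inside a model
$v$, we write $p$ for $\varphi_v(s_p)$.

\begin{lemma}\label{paths}
Let $e$ lead from $p$ to $p'$, and let $|E_v|\le T$.
\begin{enumerate}
\item[(a)] If $e$ is not jammed, or is leaky for $\varphi_v$, then
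$D_v(p,p')\le W_e(c_v)/\eta$.
\item[(b)] If $e$ is wide for $\varphi_v$, there are $x,x'\notin E_v$ with
$D_v(p,x)+D_v(x',p')\le W_e(c_v)/\eta$. If moreover $e$ is not jammed, we may
take $x=x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=\mu'_e$ if $e$ is jammed, and $\nu=\mu_e$ otherwise. Mapping the entry
and exit paths into $v$ gives
\[
\sum_x\mu_e(x)D_v(p,x)+\sum_x\nu(x)D_v(x,p')\le W_e(c_v).
\]
For (a), replace both coefficients by $\min(\mu_e(x),\nu(x))$. These sum to at
least $\eta$, and the triangle inequality applies. For (b), restrict both sums
to $x\notin E_v$, where the coefficients of each still sum to at least $\eta$,
and choose the smallest distance in each. If $\nu=\mu_e$, combine the two sums
before choosing.
\end{proof}

\begin{lemma}\label{main}
Suppose that the instance is mixed and defeats every abstraction map in a
hierarchy, and that $|E_v|\le T$ for all $v$. Let $p$ be a near room in row $i$,
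and $\bar p$ a far room in row $j>i$. If the hierarchy rooted at $v$ has at most
$j-i$ levels, then
\begin{equation}\label{bound}
L_v(p,\bar p)\le\frac1\eta\sum_{l=i+1}^{j}W_l(c_v).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $j-i$. If $j-i=1$, then $v$ is a leaf and $h_v=0$. By (D1),
some door from $p$ to $\bar p$ is leaky or wide. Lemma~\ref{paths} then
gives~(\ref{bound}), through $L_v\le D_v$ in the first case and through the
definition of $L_v$ in the second.

Let $j-i\ge2$. Take the door out of $p$ given by (D2), and the door into
$\bar p$ given by (D3). Suppose that the first is leaky and ends in a far room.
Since the instance is mixed, we can continue to $\bar p$ through far rooms, and
none of the doors that we use in doing so is jammed. Lemma~\ref{paths}(a),
applied once in each layer, bounds $D_v(p,\bar p)$ as required. If the second
door is leaky and starts in a near room, argue in the same way with a route from
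$p$ through near rooms.

In the remaining case both doors are wide. The first ends in a near room $p_1$,
and the second starts in a far room $\bar p_1$, so neither is jammed. By
Lemma~\ref{paths}(b) there are $x,x'\notin E_v$ with
\begin{equation}\label{escape}
D_v(p,x)+D_v(x,p_1)\le\frac{W_{i+1}(c_v)}{\eta},\qquad
D_v(\bar p_1,x')+D_v(x',\bar p)\le\frac{W_j(c_v)}{\eta}.
\end{equation}

Suppose that $v$ is searched forward. By~(\ref{tri}) and~(\ref{escape}),
\[
L_v(p,\bar p)\le D_v(p,x)+h_v(x,\bar p)\le
\frac{W_{i+1}(c_v)}{\eta}+h_v(p_1,\bar p).
\]
The hierarchy rooted at any child has at most $j-i-1$ levels. For any additive
weights, the induction hypothesis and linearity give
\[
\sum_u\alpha_uL_u(p_1,\bar p)\le
\frac1\eta\sum_{l=i+2}^{j}W_l\Bigl(\sum_u\alpha_uc_u\Bigr)\le
\frac1\eta\sum_{l=i+2}^{j}W_l(c_v).
\]
This bounds $h_v(p_1,\bar p)$ and proves~(\ref{bound}). The backward case is
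symmetric, using $x'$ and the pair $(p,\bar p_1)$.

Finally, let $v$ be two-way, so that
$L_v(p,\bar p)\le D_v(p,x)+h_v(x,x')+D_v(x',\bar p)$. If $v$ is a
leaf,~(\ref{escape}) suffices. Otherwise $j-i\ge3$, and the hierarchy rooted at
any child has at most $j-i-2$ levels. By~(\ref{tri}),
\[
h_v(x,x')\le D_v(x,p_1)+h_v(p_1,\bar p_1)+D_v(\bar p_1,x').
\]
The induction hypothesis bounds $h_v(p_1,\bar p_1)$ by the terms
of~(\ref{bound}) for layers $i+2,\dots,j-1$, as before, and~(\ref{escape})
supplies the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By Lemma~\ref{defeat}, the probability that the instance is not mixed, or fails
to defeat the identity or some map in $\Phi$ for $T=k^{(r-2)m}$, is at most
\[
2k\,2^{-k}+\bigl(2^{k/(64r)}+1\bigr)\,3k^3\exp(-k/(64r)).
\]
This tends to zero. Fix an instance for which none of these failures occurs. For
$T=2^k$ it defeats the same maps, and all projections as well.

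Suppose that a hierarchical search with at most $d$ levels violates (i) or (ii).
Apply Lemma~\ref{main} to the root, with $i=0$, $j=d$ and the corresponding
value of $T$. The random paths never pay the penalty $K$, so
$W_e(c_P)\le2+2m+qm\le2qm$ for every door. Therefore
\begin{equation}\label{final}
L_P(I,G)\le q^2\cdot dk^3\cdot2qm\le2k^{3r+9}<K.
\end{equation}
By~(\ref{true}), this contradicts $L_P(I,G)=D_P(I,G)$.
\end{proof}

\begin{corollary}\label{summary}
Let $0<\varepsilon<1$, take $r=\lceil6/\varepsilon\rceil$, and let $k\ge d$ be
sufficiently large.
\begin{enumerate}
\item[(a)] With $d+1$ levels and caching, every instance of $P$ can be solved in
$(\log N)^{O(1/\varepsilon)}$ expansions.
\item[(b)] For every library of at most $2^{(\log N)^{1/7}}$ maps, there is an
instance on which every hierarchical search with at most $d$ levels, using maps
from the library, expands more than $N^{1-\varepsilon}$ nodes.
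\item[(c)] For no $d$ can the exponent $1/d$ in Theorem~\ref{flatten} be
replaced by a smaller constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{upper} and~(\ref{size}). By~(\ref{size}),
$(\log N)^{1/7}\le k/(64r)$, and $k^{(r-2)m}$ is at least $N^{1-\varepsilon}$
and at least $B^{(1-\varepsilon)/d}$. Theorem~\ref{lower}(i) now gives (b). For
(c), take the maps of $H$ as the library. On the resulting instance, every $H'$
with at most $d$ levels obtained from $H$ by deletion costs more than
$B^{(1-\varepsilon)/d}$. On the other hand,
$\cost(H)+M\le k^{O(rd)}\le B^{\varepsilon/d}$. The ratio exceeds
$B^{(1-2\varepsilon)/d}$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Interpretation of Results}\label{interpretation}

Theorems~\ref{upper} and~\ref{lower} show that the number of levels is a
computational resource for heuristic search, much as depth is for Boolean
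circuits~\cite{hastad}. Search in factors of factors can be indispensable. In
the maze it cannot be replaced by polynomially many better abstractions, by
optimal nonnegative cost partitioning, or by better caching. In particular, on
these problems hierarchical search is more than an economical way to fill in the
pattern databases of a two-level hierarchy.

The results also bear on the request in~\cite{hmv} for conditions under which
searching factors is cost effective. Theorem~\ref{flatten} limits what depth can
achieve: all levels beyond the first $d$ are together worth at most a factor
$B^{1/d}$, apart from the additive term for the number of models. For a chain of
relaxed models with the same variables, the ratios $|v|/|u_i|$ in the proof
equal $1$, which is the situation of~(\ref{old}). The maze shows that the limit
is essentially attained. It also shows that the value of a model cannot be
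judged apart from what lies below it. On the hard instances, every truncation of
$H$ expands more than $N^{1-\varepsilon}$ nodes, although $H$ itself is
efficient. A discovery system that adds one level at a time would see no sign of
the gain until it added the last one. We have not given a test that decides
whether a particular hierarchy is cost effective.

The lower bound does not depend on tie-breaking, and it counts only distinct
expanded nodes. Generating successors, evaluating abstraction maps and
optimizing weights are all free. It also survives approximation. The
bound~(\ref{final}) does not involve $K$, so we may enlarge $K$ and make the
ratio between the optimal cost and the best provable lower bound as large as we
wish. A shallow search that stays within the bounds of Theorem~\ref{lower} then
cannot certify a solution even to within a prescribed factor.

The restrictions deserve equal emphasis. The maze is artificial, and a program
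that inspects $I$ and $G$ can solve it directly in polynomial time. Our theorems
concern estimates obtained by search, and say nothing against the synthesis of
such programs. The bound $N^{1-\varepsilon}$ requires a library of limited size
that is fixed in advance. For maps chosen freely with knowledge of the instance,
we have a bound only for projections, and it is smaller. Our proof also uses
irreversible operators, nonuniform costs and nonnegative cost partitionings. We
do not know whether the hierarchy remains strict for reversible problems with
unit costs, such as the Eight Puzzle and its relatives, or when abstract costs
may be negative, as in general cost partitioning~\cite{pommerening}.

In summary, the collapse of relaxed model hierarchies is a property of
relaxation alone. Once relaxed models may be factored, the worst-case price of
keeping only $d$ levels has exponent exactly $1/d$ in the number of assignments,
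and no fixed number of levels is enough.

\end{document}
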